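\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\CRPS}{CRPS}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}_1}
\newcommand{\cK}{\mathcal{K}_N}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}

\title{OT-CRPS: A Strictly Proper Extension of MVG-CRPS\\ to All Multivariate Forecasts with a Finite Mean}
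\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MVG-CRPS of Zheng and Sun scores a multivariate Gaussian forecast by summing the continuous ranked probability score (CRPS) along its principal axes. It is known to be strictly proper when the forecast and the data are both Gaussian. We remove both restrictions. Using optimal transport (OT) from a rotated cube, we construct OT-CRPS, a score that equals MVG-CRPS on every Gaussian forecast and is strictly proper on all distributions with a finite mean. Its divergence controls the CRPS divergence of every linear combination of the variables, with an explicit constant. We then characterize the families of independent components on which the original closed form is proper, among families closed under quantile interpolation with the Gaussian. On these families propriety is always strict. They include Student-$t$, Laplace, logistic and log-normal components in any combination, and they exclude uniform ones. For Gaussian pairs we also obtain a dimension-free lower bound on the divergence with optimal constants.
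\end{abstract}

\section{Introduction}

A probabilistic forecast of several related quantities is a joint distribution, and a model that issues such forecasts is usually trained by minimizing a scoring rule. The rule should be strictly proper, so that only the true distribution minimizes the expected loss \citep{gneiting2007}. It should also be cheap to evaluate and should not be dominated by a few extreme observations.

For Gaussian forecasts, \citet{zheng2024} meet these requirements with MVG-CRPS. They rotate the observation into the eigenbasis of the predicted covariance and add up the CRPS of the coordinates. The result has a closed form and grows linearly in the error. Its propriety is delicate, because the forecaster chooses the axes along which the forecast is judged. Their main theorem uses the Schur--Horn theorem to show that, for Gaussian data, every wrong Gaussian forecast has a larger expected score than the true one.

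The data that call for a robust loss, however, are not Gaussian. Two obstacles stand in the way of a more general theorem. First, the sum of CRPS values along principal axes is improper for general distributions (\S\ref{sec:toy}). Second, its expectation depends on only $N$ univariate marginals of the data, and these do not determine a distribution on $\R^N$.

We overcome both obstacles by reading the principal axes of a Gaussian differently. They are the orientations of a cube whose uniform distribution has the smallest maximal correlation with the forecast. In such an orientation, MVG-CRPS is the potential of the optimal transport between the forecast and the cube. This description makes sense for every forecast with a finite mean, and we call the resulting score OT-CRPS. Our contributions are:

\begin{itemize}[nosep]
\item We prove that OT-CRPS coincides with MVG-CRPS on Gaussian forecasts and is strictly proper on all distributions with a finite mean (Theorem~\ref{thm:main}). This is the largest class on which MVG-CRPS has a finite expectation. The excess score bounds the CRPS error of every projection.
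\item We identify an explicit nonparametric class $\cK$ of component distributions for which the formula of Zheng and Sun, unchanged, is strictly proper. It is the largest such class that contains the Gaussians and is closed under quantile interpolation with the standard Gaussian (Theorem~\ref{thm:closed}).
\item For Gaussian pairs, we strengthen strict propriety to a lower bound in terms of the errors in mean and covariance, with optimal constants that do not depend on $N$ (Theorem~\ref{thm:gauss}).
\end{itemize}
Each of the three theorems implies the main theorem of \citet{zheng2024}.

\section{Related Work}

\subsection{Probabilistic Forecasting}

Deep forecasting models output either distribution parameters, such as a mean and a covariance \citep{salinas2019}, or a quantile function \citep{gasthaus2019}. In several dimensions, a quantile function can be defined as the gradient of a convex function that transports the uniform distribution on a cube to the target \citep{brenier1991,mccann1995}. This is the basis of vector quantile regression \citep{carlier2016} and of the forecaster of \citet{kan2022}.

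Several of our tools come from this literature. For a \emph{fixed} cube, the loss $T$ used below is the dual objective of \citet{carlier2016} without covariates, and its link to univariate quantile regression is theirs. Its minimal expected value $M$ is the maximal correlation functional studied by \citet{ekeland2012}. Strict concavity of $M$ on compact domains is classical \citep[Proposition~7.19]{santambrogio2015}. Quantitative stability results are known under support or higher moment assumptions \citep{delalande2023,carlier2024}. Our estimate has a different form and needs only first moments. Optimizing a transport cost over rotations is familiar from alignment problems \citep{grave2019}. There one seeks the best alignment, whereas we need the worst.

\subsection{Scoring Rules}

The CRPS \citep{matheson1976} has closed forms for many univariate families \citep{jordan2019}. Multivariate versions include the energy score \citep{gneiting2007} and the conditional CRPS \citep{roordink2023}. Neither reduces to MVG-CRPS on correlated Gaussian forecasts. \citet{pic2025} build proper scores by aggregating over transformations fixed in advance, which does not cover axes that depend on the forecast. \citet{waghmare2025} survey the field. We know of no earlier extension of the theorem of \citet{zheng2024} to general distributions.

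Letting a forecaster choose among several proper scores preserves propriety; this principle underlies the choose-and-report rules of \citet{hartline2020}. Our task is to find a family of strictly proper scores for which the best choice reproduces MVG-CRPS. The resulting question, whether a criterion is extremal at independent components, also arises in independent component analysis. There it has been studied for criteria based on order statistics \citep{pham2000} and on Wasserstein distances from projections to the Gaussian \citep{jha2026,laplante2026}. We use the known device of writing independent variables as monotone functions of Gaussians and then rotating the Gaussians \citep[see][]{rioul2017}.

\section{Our Method}

\subsection{Multivariate Probabilistic Forecasting}

We consider one forecast of a vector $\bz\in\R^N$, which may collect several series or several horizons. Conditioning on the past is left implicit. Let $\cP(\R^N)$ be the set of distributions with a finite mean. We write $Q$ for the forecast, $P$ for the true distribution, and $S(Q,P)=\E_{\bz\sim P}S(Q,\bz)$ for the expectation of a score $S$. The score is proper if $S(Q,P)\ge S(P,P)$, and strictly proper if in addition equality forces $Q=P$. The distribution of $\bth^\top\bz$ under $P$ is denoted by $P_{\bth}$.

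We identify univariate distributions with their CDFs. For independent $Y,Y'\sim F$,
\begin{equation}\label{eq:crps}
\CRPS(F,z)=\E|Y-z|-h(F),\qquad h(F)=\tfrac12\E|Y-Y'|=\int_0^1(2t-1)F^{-1}(t)\,dt .
\end{equation}
For $F,G\in\cP(\R)$ the CRPS divergence is \citep{gneiting2007}
\begin{equation}\label{eq:cramer}
d(F,G):=\CRPS(F,G)-h(G)=\int_\R\big(F(x)-G(x)\big)^2dx .
\end{equation}
Let $\Phi$ and $\varphi$ be the standard Gaussian CDF and density. Put $s=2\Phi-1$, applied to vectors entrywise. Throughout, $g$ and $\bg$ are standard Gaussian in $\R$ and $\R^N$. Note that $h(\Phi)=\E[g\,s(g)]=1/\sqrt\pi$.

A \emph{frame} is an orthogonal matrix $U=[\bu_1,\dots,\bu_N]$. A \emph{component forecast} $Q=(U;F_1,\dots,F_N)$ is the distribution of $\sum_i\xi_i\bu_i$ with independent $\xi_i\sim F_i\in\cP(\R)$, reported together with this representation. Its closed-form score is
\begin{equation}\label{eq:closed}
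\cL(Q,\bz)=\sum_{i=1}^N\CRPS\big(F_i,\bu_i^\top\bz\big).
\end{equation}
Strict propriety of $\cL$ refers to equality of distributions, whatever their representations. MVG-CRPS is the case $Q=\cN(\bmu,\bSig)$, with $\bSig\bu_i=\lambda_i\bu_i$ and $F_i=\cN(\bu_i^\top\bmu,\lambda_i)$. When eigenvalues repeat, it requires a choice of eigenbasis.

\subsection{OT-CRPS as Loss Function for Multivariate Forecasting}

Let $\rho$ be the uniform distribution on $C=(-1,1)^N$. By the theorem of \citet{mccann1995}, every distribution $Q$ on $\R^N$ is the image of $\rho$ under the gradient of a convex function $\psi_Q:C\to\R$, and this gradient is unique almost everywhere. The function $\psi_Q$ lies above an affine function, and almost everywhere it lies below $\psi_Q(\mathbf 0)+\|\nabla\psi_Q\|_1$. It is therefore integrable when $Q\in\cP(\R^N)$, and we fix its additive constant by $\int\psi_Q\,d\rho=0$. Define
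\begin{equation}\label{eq:TM}
T(Q,\bz)=\sup_{\bv\in C}\big\{\bv^\top\bz-\psi_Q(\bv)\big\},\qquad
M(Q)=\int_C\bv^\top\nabla\psi_Q(\bv)\,d\rho(\bv).
\end{equation}

Next we orient the cube. Let $Q^U$ be the distribution of $U^\top\bz$ under $Q$, and put
\begin{equation}\label{eq:H}
H(Q)=\min_{U^\top U=I}M\big(Q^U\big).
\end{equation}
We call a minimizer an \emph{optimal frame} of $Q$. Choosing any optimal frame $U$, we define OT-CRPS and its divergence by
\begin{equation}\label{eq:S}
S(Q,\bz)=T\big(Q^U,U^\top\bz\big),\qquad D(Q,P)=S(Q,P)-S(P,P).
\end{equation}

The optimal frames of a Gaussian are exactly its eigenbases, and there $S$ equals MVG-CRPS. For every forecast, $S$ is convex and Lipschitz in $\bz$, so the linear response to outliers is retained. Our main result is that, for all $P,Q\in\cP(\R^N)$ and all $\bth\ne\mathbf 0$,
\begin{equation}\label{eq:main}
D(Q,P)\ \ge\ \frac{d(Q_{\bth},P_{\bth})}{\|U^\top\bth\|_1}.
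\end{equation}
Since projections determine a distribution, $S$ is strictly proper (see Appendix \S\ref{apx:main}).

In training, Eq.~\eqref{eq:H} need not be solved separately. A model may output any frame $U$ and any convex $\psi$ with integrable gradient. It then forecasts the distribution $Q$ of $U\nabla\psi(\bv)$, $\bv\sim\rho$, and pays
\[
\sup_{\bv\in C}\{\bv^\top U^\top\bz-\psi(\bv)\}+\int\psi\,d\rho=T(Q^U,U^\top\bz).
\]
By Eq.~\eqref{eq:chain} below, the expected payment attains its minimum $H(P)$ exactly when $Q=P$ and $U$ is optimal for $P$.

\subsection{The Closed Form Beyond Gaussian Components}

For $F\in\cP(\R)$ let $f=F^{-1}\circ\Phi$, so that $f(g)\sim F$. Define
\begin{equation}\label{eq:J}
J_F(a)=a\,\E\Big[f(g)\,s\Big(\frac{a\,g}{\sqrt{2-a^2}}\Big)\Big],\qquad -1\le a\le1,
\end{equation}
and
\begin{equation}\label{eq:K}
\cK=\Big\{F\in\cP(\R):\ \sum_{i=1}^NJ_F(a_i)\ge h(F)\ \text{ for every unit vector }\ba\in\R^N\Big\}.
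\end{equation}
These conditions are linear in the quantile function and involve one component at a time. If all components of a forecast lie in $\cK$, then OT-CRPS is given by Eq.~\eqref{eq:closed}, and no transport problem has to be solved.

Call a class $\mathcal F\subseteq\cP(\R)$ \emph{anchored} if it contains all nondegenerate Gaussians and, with each $F$, the distributions with quantile functions $(1-\varepsilon)\Phi^{-1}+\varepsilon F^{-1}$, $0<\varepsilon<1$. This holds for any output layer whose quantile functions form a convex set containing the Gaussian ones. For forecasts and data with components in an anchored class, we prove that
\begin{equation}\label{eq:iff}
\cL\text{ is proper}\iff\cL\text{ is strictly proper}\iff\mathcal F\subseteq\cK .
\end{equation}
A simple sufficient condition for membership in every $\cK$ is that
\begin{equation}\label{eq:tail}
\omega_F(x)=\frac{f(x)-f(-x)}{x}\quad\text{is nondecreasing on }(0,\infty).
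\end{equation}
In words, central prediction intervals widen with their level at least as fast as Gaussian ones. This is a kurtosis comparison of the kind studied by \citet{balanda1990}. The proofs are in Appendix \S\ref{apx:closed}.

\section{Examples}

\subsection{Models}

Condition~\eqref{eq:tail} is preserved by shifts, rescaling, reflection and sums of quantile functions. It holds for the following components, which can be mixed freely within one forecast.
\begin{itemize}[nosep]
\item Gaussian scale mixtures with a finite mean (Theorem~\ref{thm:closed}(c)). These include the Laplace and logistic distributions and Student-$t$ with more than one degree of freedom \citep{andrews1974}.
\item Log-normal distributions, for which $f(x)=e^{\sigma x}$ and $\omega_F(x)=2\sinh(\sigma x)/x$.
\item Splines $f(x)=\mu+\sigma x+\sum_k\alpha_k(x-t_k)_+-\sum_k\beta_k(-x-t_k)_+$ with $\sigma,\alpha_k,\beta_k,t_k\ge0$. Here $\omega_F(x)=2\sigma+\sum_k(\alpha_k+\beta_k)(1-t_k/x)_+$.
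\end{itemize}
A model can thus learn the frame, the skewness and the tail weights jointly under a strictly proper, sampling-free loss.

\subsection{Toy Example}\label{sec:toy}

Some restriction on the components is necessary. Let $P$ be uniform on $(-1,1)^2$. Reported in the coordinate frame, it has expected closed-form score $2\cdot\frac13$. Now rotate the frame by $45^\circ$ and report the two triangular marginals of $P$ in that frame as independent components. With independent $V_i$ uniform on $(-1,1)$, this wrong forecast has expected score
\[
\frac{1}{\sqrt2}\E|V_1+V_2+V_3+V_4|=\frac1{\sqrt2}\cdot\frac{2\cdot4^5-8\cdot2^5}{2^4\cdot 5!}=\frac{7\sqrt2}{15}<\frac23 .
\]
The middle expression is a fourth central difference of $|x|^5/5!$. The strict inequality survives a slight stretching of one component of each distribution, after which both have unique principal axes. Summing the CRPS along principal axes is therefore improper in general, however ties are broken.

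The uniform distribution also lies outside $\cK$ for every $N\ge2$. For it $f=s$, and Eq.~\eqref{eq:cond} below together with the arcsine formula for Gaussian rank correlation gives $J_F(a)=\frac{2a}{\pi}\arcsin\frac a2$. By strict convexity of the arcsine on $[0,1]$, this is less than $a^2/3=a^2h(F)$ for $0<|a|<1$.

\subsection{Quantitative Evaluation}

\citet{zheng2024} evaluate their models by the CRPS of the sum of all series and by the energy score. Eq.~\eqref{eq:main} controls both:
\begin{equation}\label{eq:metrics}
d(Q_{\mathbf 1},P_{\mathbf 1})\le N\,D(Q,P),\qquad D_{\mathrm{ES}}(Q,P)\le N\,D(Q,P).
\end{equation}
Here $D_{\mathrm{ES}}$ is the divergence of the energy score, which is Eq.~\eqref{eq:crps} with Euclidean norms in place of absolute values. The first bound uses $\|U^\top\mathbf 1\|_1\le N$. For the second, average $d(Q_{\bth},P_{\bth})\le\|U^\top\bth\|_1D(Q,P)$ over $\bth\sim\cN(\mathbf0,I)$. Then use $\E|\bth^\top\mathbf x|=\sqrt{2/\pi}\,\|\mathbf x\|$ and $\E\|U^\top\bth\|_1=N\sqrt{2/\pi}$.

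In particular, a Gaussian model trained with MVG-CRPS minimizes a divergence that bounds both errors, even when the data are not Gaussian. When they are Gaussian, Appendix \S\ref{apx:gauss} gives a lower bound on $D$ with no dimension factor.

\section{Conclusion}

MVG-CRPS is the Gaussian case of a score that is strictly proper on all distributions with a finite mean. Its closed form remains strictly proper for a nonparametric class of skewed and heavy-tailed components, and this class is the largest anchored one.

Some limitations remain. For a general forecast, including a multivariate $t$ distribution, evaluating OT-CRPS involves optimal transport and a nonconvex search over frames. Like MVG-CRPS, the realized score depends on a choice when several frames are optimal, although our guarantees hold for every choice. The necessity in Eq.~\eqref{eq:iff} is proved only for anchored classes. Our results are theoretical, and testing the new output layers on forecasting benchmarks is left to future work.

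\section*{Impact Statement}

This is a mathematical study of loss functions. We foresee no risks beyond those common to forecasting methods.

\newpage
\appendix
\section*{Appendix}

\noindent\textbf{Table of Contents}\\
\textbf{A Properties of OT-CRPS}\dotfill\pageref{apx:main}\\
\textbf{B Properties of the Closed Form}\dotfill\pageref{apx:closed}\\
\textbf{C Additional Results for Gaussian Pairs}\dotfill\pageref{apx:gauss}

\section{Properties of OT-CRPS}\label{apx:main}

\begin{theorem}\label{thm:main}
Let $N\ge1$. Every $Q\in\cP(\R^N)$ has an optimal frame. For any choice of optimal frames, the score $S$ of Eq.~\eqref{eq:S} has the following properties, where $U$ is the frame chosen for $Q$.
\begin{enumerate}[label=(\alph*),nosep]
\item $S(Q,\cdot)$ is nonnegative and convex, and $|S(Q,\bz)-S(Q,\bz')|\le\|U^\top(\bz-\bz')\|_1$. For $N=1$, $S$ is the CRPS.
\item For all $P,Q\in\cP(\R^N)$ and $\bth\ne\mathbf0$, we have $S(P,P)=H(P)$ and
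\[
S(Q,P)-S(P,P)\ge\frac{d(Q_{\bth},P_{\bth})}{\|U^\top\bth\|_1}.
\]
In particular, $S$ is strictly proper on $\cP(\R^N)$.
\item If $Q=\cN(\bmu,\bSig)$, with $\bSig$ possibly singular, the optimal frames are exactly the orthonormal eigenbases of $\bSig$. For every $\bz$, $S(Q,\bz)$ equals MVG-CRPS computed in the eigenbasis $U$.
\end{enumerate}
\end{theorem}

We first record standard facts about a fixed cube, with proofs that need only first moments.

\begin{lemma}\label{lem:cube}
Let $Q\in\cP(\R^N)$.
\begin{enumerate}[label=(\roman*),nosep]
\item $T(Q,\cdot)$ is finite, nonnegative, convex and $1$-Lipschitz for $\|\cdot\|_1$.
\item $T(Q,Q)=M(Q)$. Every coupling of $\bz\sim Q$ and $\bv\sim\rho$ satisfies $\E[\bv^\top\bz]\le M(Q)$, with equality if and only if $\bz=\nabla\psi_Q(\bv)$ almost surely.
\item If $Q=F_1\otimes\dots\otimes F_N$, then $T(Q,\bz)=\sum_i\CRPS(F_i,z_i)$ and $M(Q)=\sum_ih(F_i)$.
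\end{enumerate}
\end{lemma}

\begin{proof}
(i) The supremum in Eq.~\eqref{eq:TM} is finite because $\psi_Q$ is bounded below. It is at least the $\rho$-average of the same expression, which is zero. A finite supremum of affine functions with slopes in $C$ is convex and $1$-Lipschitz for $\|\cdot\|_1$.

(ii) We have $T(Q,\bz)+\psi_Q(\bv)-\bv^\top\bz\ge0$. At a point $\bv$ where $\psi_Q$ is differentiable, equality holds if and only if $\bz=\nabla\psi_Q(\bv)$. Take expectations, first with $\bz=\nabla\psi_Q(\bv)$ and then under an arbitrary coupling.

(iii) By uniqueness, $\psi_Q(\bv)=\sum_i\psi_{F_i}(v_i)$, so it suffices to treat $N=1$ and $Q=F$. Then $\psi=\psi_F$ has the integrable derivative $\psi'(t)=F^{-1}(\frac{1+t}2)$, so it extends to an absolutely continuous function on $[-1,1]$. Eq.~\eqref{eq:crps} gives $M(F)=\frac12\int_{-1}^1t\psi'(t)\,dt=h(F)$. The concave function $k(t)=tz-\psi(t)$ has total variation $2\max k-k(1)-k(-1)$. Hence
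\[
T(F,z)=\max k=\frac12\int_{-1}^1|z-\psi'(t)|\,dt-\frac{\psi(1)+\psi(-1)}2 .
\]
The first term is $\E|Y-z|$ with $Y\sim F$. Since $\int\psi=0$, the subtracted term equals $\frac12\int_{-1}^1(t\psi)'\,dt=\frac12\int_{-1}^1t\psi'\,dt=h(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cube}(ii), $M(Q^U)$ is the maximum of $\E[\bv^\top U^\top\bz]$ over couplings of $Q$ and $\rho$. Thus
\[
|M(Q^U)-M(Q^W)|\le\sqrt N\,\|U-W\|_{\mathrm{op}}\E_Q\|\bz\|,
\]
and the minimum over the compact orthogonal group is attained. Part (a) follows from Lemma~\ref{lem:cube}(i) and (iii), since the CRPS is unchanged when forecast and observation are both reflected.

\medskip\noindent\emph{Part (b).} Lemma~\ref{lem:cube}(ii) gives $S(P,P)=H(P)$. For any frame $U$, optimal or not, we claim that
\begin{equation}\label{eq:chain}
T(Q^U,P^U)\ \ge\ M(P^U)+\frac{d(Q_{\bth},P_{\bth})}{\|U^\top\bth\|_1}\ \ge\ H(P)+\frac{d(Q_{\bth},P_{\bth})}{\|U^\top\bth\|_1}.
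\end{equation}
For the frame chosen for $Q$, the left side is $S(Q,P)$. The second inequality is the definition of $H$. For the first, replace $(Q^U,P^U,U^\top\bth)$ by $(Q,P,\bth)$. It then remains to prove
\begin{equation}\label{eq:slice}
d(Q_{\bth},P_{\bth})\le\|\bth\|_1\big(T(Q,P)-M(P)\big).
\end{equation}
Both sides are positively homogeneous of degree one in $\bth$, so assume $\|\bth\|=1$. For $N=1$, Lemma~\ref{lem:cube}(iii) and Eq.~\eqref{eq:cramer} give
\begin{equation}\label{eq:oned}
T(F,G)-M(G)=d(F,G),
\end{equation}
and Eq.~\eqref{eq:slice} is an equality. Let $N\ge2$, $\psi=\psi_Q$ and $\chi=\psi_P$. Since $\nabla\chi$ maps $\rho$ to $P$ and $\int\psi\,d\rho=0$,
\begin{equation}\label{eq:gap}
T(Q,P)-M(P)=\int_C\ \sup_{\bw\in C}\big\{(\bw-\bv)^\top\nabla\chi(\bv)-\psi(\bw)+\psi(\bv)\big\}\,d\rho(\bv).
\end{equation}
This identity holds in every dimension. Its right side is unchanged if constants are added to $\psi$ or $\chi$.

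We cut the cube into chords parallel to $\bth$. Let $\Pi$ be the orthogonal projection of $C$ onto $\bth^\perp$. The chord above $y\in\Pi$ is $\{\mathbf c_y+r_yt\bth:-1<t<1\}$, with midpoint $\mathbf c_y$ and half-length $r_y>0$. Under $\rho$, the coordinates $y$ and $t$ are independent, $t$ is uniform on $(-1,1)$, and $y$ has distribution $\kappa(dy)=2^{1-N}r_y\,dy$. Up to null sets, $\Pi$ is tiled by the projections of the facets through which the chords leave the cube. These projections have volumes $2^{N-1}|\theta_i|$, so
\begin{equation}\label{eq:shadow}
\int_\Pi r_y^{-1}\,\kappa(dy)=2^{1-N}\operatorname{vol}_{N-1}(\Pi)=\|\bth\|_1 .
\end{equation}

On each chord define the convex functions
\[
\psi_y(t)=r_y^{-1}\psi(\mathbf c_y+r_yt\bth),\qquad\chi_y(t)=r_y^{-1}\chi(\mathbf c_y+r_yt\bth).
\]
By Fubini's theorem, for almost every $y$ their derivatives are integrable and equal $\bth^\top\nabla\psi$ and $\bth^\top\nabla\chi$ for almost every $t$. Let $F_y$ and $G_y$ be the CDFs of $\psi_y'(t)$ and $\chi_y'(t)$ for uniform $t$. By uniqueness, $\psi_y$ and $\chi_y$ equal $\psi_{F_y}$ and $\psi_{G_y}$ up to constants. Moreover, the CDFs of $Q_{\bth}$ and $P_{\bth}$ are $\int F_y\,\kappa(dy)$ and $\int G_y\,\kappa(dy)$.

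Restrict the supremum in Eq.~\eqref{eq:gap} to points $\bw$ on the chord through $\bv$. This yields
\begin{align*}
T(Q,P)-M(P)&\ge\int_\Pi r_y\cdot\frac12\int_{-1}^1\sup_{|t'|<1}\big\{(t'-t)\chi_y'(t)-\psi_y(t')+\psi_y(t)\big\}\,dt\ \kappa(dy)\\
&=\int_\Pi r_y\,d(F_y,G_y)\,\kappa(dy),
\end{align*}
where the equality uses Eq.~\eqref{eq:gap} in dimension one and Eq.~\eqref{eq:oned}. For each $x\in\R$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:shadow} give
\[
\Big(\int_\Pi\big(F_y(x)-G_y(x)\big)\kappa(dy)\Big)^2\le\|\bth\|_1\int_\Pi r_y\big(F_y(x)-G_y(x)\big)^2\kappa(dy).
\]
Integrating over $x$ proves Eq.~\eqref{eq:slice}, and hence Eq.~\eqref{eq:chain}.

If $S(Q,P)=S(P,P)$, then $Q_{\bth}=P_{\bth}$ for all $\bth$. The characteristic functions of $Q$ and $P$ then agree, so $Q=P$.

\medskip\noindent\emph{Part (c).} Let $W$ be any frame and $B=W^\top\bSig^{1/2}W$. Then $W^\top\bmu+B\bg\sim Q^W$ and $s(\bg)\sim\rho$. Since $\E s(g_i)=0$ and $\E[s(g_i)g_j]=\delta_{ij}/\sqrt\pi$, Lemma~\ref{lem:cube}(ii) gives
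\begin{equation}\label{eq:trace}
M(Q^W)\ge\E\big[s(\bg)^\top(W^\top\bmu+B\bg)\big]=\frac{\tr B}{\sqrt\pi}=\frac{\tr\bSig^{1/2}}{\sqrt\pi}.
\end{equation}
If $W$ is an eigenbasis, then $B$ is diagonal and $Q^W$ is a product. By Lemma~\ref{lem:cube}(iii), equality holds in Eq.~\eqref{eq:trace}, so $W$ is optimal. The same lemma shows that $T(Q^W,W^\top\bz)$ is MVG-CRPS.

Conversely, let $W$ be optimal, so that Eq.~\eqref{eq:trace} is an equality. By Lemma~\ref{lem:cube}(ii), $\nabla\psi_{Q^W}(\bv)=W^\top\bmu+Bs^{-1}(\bv)$ almost everywhere. The right side is smooth and is the weak gradient of a locally Lipschitz function, so its Jacobian is symmetric on $C$. As $B$ is symmetric, this reads $B_{ij}/\varphi(x_j)=B_{ij}/\varphi(x_i)$ at $\bv=s(\mathbf x)$, for every $\mathbf x\in\R^N$. Hence $B_{ij}=0$ for $i\ne j$, and $W^\top\bSig W=B^2$ is diagonal.
\end{proof}

The bound in (b) is attained when $P$ and $Q$ are Gaussian component forecasts in the frame $U$ that differ only in the $i$th component, and $\bth=\bu_i$.

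\section{Properties of the Closed Form}\label{apx:closed}

\begin{theorem}\label{thm:closed}
Let $N\ge1$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $Q=(U;F_1,\dots,F_N)$ has all $F_j\in\cK$, then $U$ is an optimal frame of $Q$, and with this frame $S(Q,\cdot)=\cL(Q,\cdot)$. Hence $\cL$ is strictly proper on such forecasts and satisfies Eq.~\eqref{eq:main}.
\item The class $\cK$ is anchored. If $\mathcal F$ is anchored and $\mathcal F\not\subseteq\cK$, then there are a distribution $P$ with components in $\mathcal F$ and a Gaussian $Q$ with distinct positive eigenvalues such that $\cL(Q,P)<\cL(P,P)$ for every representation of $P$. Hence Eq.~\eqref{eq:iff} holds.
\item Every $F\in\cP(\R)$ satisfying Eq.~\eqref{eq:tail} lies in $\cK$. Eq.~\eqref{eq:tail} holds for the distribution of $Rg$ whenever $R>0$ is integrable and independent of $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
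We start with an identity for $J_F$. Let $\bw$ be a unit vector with $w_j=a$. Given $g_j$, the variable $\bw^\top\bg$ is $\cN(ag_j,1-a^2)$. Since $\E\Phi(m+\sigma g)=\Phi(m/\sqrt{1+\sigma^2})$, we obtain $\E[s(\bw^\top\bg)\mid g_j]=s(ag_j/\sqrt{2-a^2})$. Therefore
\begin{equation}\label{eq:cond}
J_F(w_j)=w_j\E\big[f(g_j)\,s(\bw^\top\bg)\big],\qquad J_F(1)=\E[f(g)s(g)]=h(F).
\end{equation}
Since $\E[g_j\mid\bw^\top\bg]=a\,\bw^\top\bg$, it follows that
\begin{equation}\label{eq:Jgauss}
J_F(a)=\frac{\sigma a^2}{\sqrt\pi}=a^2h(F)\qquad\text{for }F=\cN(\mu,\sigma^2),\ \sigma\ge0 .
\end{equation}

\noindent\emph{Part (a).} Let $W$ be any frame and $A=W^\top U$. The rows and columns of $A$ are unit vectors. Put $f_j=F_j^{-1}\circ\Phi$ and $\xi_j=f_j(g_j)$. Then $A\boldsymbol\xi\sim Q^W$. Also $s(A\bg)\sim\rho$, because $A\bg$ is standard Gaussian. We have
\begin{align*}
M(Q^W)&\ge\E\big[s(A\bg)^\top A\boldsymbol\xi\big]
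=\sum_{j=1}^N\sum_{i=1}^NA_{ij}\E\big[f_j(g_j)\,s\big((A\bg)_i\big)\big]\\
&=\sum_{j=1}^N\sum_{i=1}^NJ_{F_j}(A_{ij})
\ \ge\ \sum_{j=1}^Nh(F_j)=M(Q^U).
\end{align*}
The first inequality is Lemma~\ref{lem:cube}(ii). The second line applies Eq.~\eqref{eq:cond} to the rows of $A$, then the definition of $\cK$ to its columns, and finally Lemma~\ref{lem:cube}(iii). Thus $U$ is optimal, and Lemma~\ref{lem:cube}(iii) identifies $S(Q,\cdot)$ with $\cL(Q,\cdot)$.

If $P$ also has components in $\cK$, the same argument gives $\cL(P,P)=H(P)$. Eq.~\eqref{eq:chain} then yields Eq.~\eqref{eq:main} and strict propriety.

\medskip\noindent\emph{Part (b).} For a unit vector $\ba$, put $\Lambda_{\ba}(F)=\sum_iJ_F(a_i)-h(F)$. This is linear in the quantile function of $F$, and it vanishes on Gaussians by Eq.~\eqref{eq:Jgauss}. So $\cK$ is anchored.

Now take $F\in\mathcal F$ and $\ba$ with $\Lambda_{\ba}(F)<0$. Let $F_\varepsilon\in\mathcal F$ have quantile function $(1-\varepsilon)\Phi^{-1}+\varepsilon F^{-1}$, and let $P_\varepsilon=(I;F_\varepsilon,\Phi,\dots,\Phi)$. This is the distribution of $\bg+\varepsilon(f(g_1)-g_1)\be_1$. By linearity of $h$ in the quantile function,
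\[
\cL(P_\varepsilon,P_\varepsilon)=\frac N{\sqrt\pi}+\varepsilon\Big(h(F)-\frac1{\sqrt\pi}\Big).
\]
Choose a frame $W=[\bw_1,\dots,\bw_N]$ with first row $\ba^\top$, and let $Q_0=(W;\Phi,\dots,\Phi)$. The function $\CRPS(\Phi,\cdot)$ has the bounded derivative $s$, and $f(g_1)-g_1$ is integrable. Dominated convergence and Eqs.~\eqref{eq:cond} and \eqref{eq:Jgauss} give
\begin{align*}
\cL(Q_0,P_\varepsilon)&=\sum_i\E\CRPS\big(\Phi,\ \bw_i^\top\bg+\varepsilon a_i(f(g_1)-g_1)\big)\\
&=\frac N{\sqrt\pi}+\varepsilon\sum_ia_i\E\big[(f(g_1)-g_1)\,s(\bw_i^\top\bg)\big]+o(\varepsilon)\\
&=\frac N{\sqrt\pi}+\varepsilon\Big(\sum_iJ_F(a_i)-\frac1{\sqrt\pi}\Big)+o(\varepsilon).
\end{align*}
Hence $\cL(Q_0,P_\varepsilon)-\cL(P_\varepsilon,P_\varepsilon)=\varepsilon\Lambda_{\ba}(F)+o(\varepsilon)$, which is negative for small $\varepsilon>0$. Fix such an $\varepsilon$ and put $P=P_\varepsilon$. By continuity, the inequality persists when the component variances of $Q_0$ are moved to distinct values close to one. This gives $Q$.

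It remains to check that $\cL(P,P)$ does not depend on the representation. The Darmois--Skitovich theorem \citep{kagan1973} states that if two linear forms in independent variables are independent, then every variable with a nonzero coefficient in both is Gaussian. The component $F_\varepsilon$ is not Gaussian, since $\Lambda_{\ba}(F_\varepsilon)=\varepsilon\Lambda_{\ba}(F)\ne0$. So in any frame in which $P$ has independent components, only one vector has a nonzero first coordinate, and that vector is $\pm\be_1$. The components are then $F_\varepsilon$ or its reflection, together with $N-1$ standard Gaussians. The value of $\cL(P,P)$ is the same.

\medskip\noindent\emph{Part (c).} It suffices to prove $J_F(a)\ge a^2h(F)$ for $|a|\le1$ and to sum over the entries of $\ba$. The function $J_F$ is even, and equality holds at $a=0$ and $a=1$. For $0<a<1$, put $c=a/\sqrt{2-a^2}<a$ and $k(x)=s(cx)-a\,s(x)$. Then $k$ is odd and
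\[
J_F(a)-a^2h(F)=a\E[f(g)k(g)]=a\int_0^\infty\omega_F(x)\,x\,k(x)\varphi(x)\,dx .
\]
Taking $F=\Phi$ and using Eq.~\eqref{eq:Jgauss} shows that $\int_0^\infty x\,k(x)\varphi(x)\,dx=0$.

On $(0,\infty)$, the derivative $k'(x)=2\varphi(x)\big(c\,e^{(1-c^2)x^2/2}-a\big)$ is first negative and then positive. Also $k(0)=0$ and $k(\infty)=1-a>0$. So there is $x_0>0$ with $k<0$ on $(0,x_0)$ and $k>0$ on $(x_0,\infty)$. If $\omega_F$ is nondecreasing, then
\[
J_F(a)-a^2h(F)=a\int_0^\infty\big(\omega_F(x)-\omega_F(x_0)\big)\,x\,k(x)\varphi(x)\,dx\ge0,
\]
because the integrand is nonnegative.

Finally, let $F(y)=\E\Phi(y/R)$; see \citet{efron1978} for related comparisons of scale mixtures with the Gaussian. This CDF is continuous and strictly increasing, and $f$ is odd. For $\lambda\ge1$ let $b(p)=\Phi(\lambda\Phi^{-1}(p))$. Since $b'(\Phi(x))=\lambda e^{-(\lambda^2-1)x^2/2}$ is nonincreasing in $x\ge0$, the function $b$ is concave on $[\frac12,1)$. For $y>0$, Jensen's inequality gives
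\[
F(\lambda y)=\E b\big(\Phi(y/R)\big)\le b\big(F(y)\big).
\]
With $y=f(x)$ and $x>0$, this says $F(\lambda f(x))\le\Phi(\lambda x)$, that is, $\lambda f(x)\le f(\lambda x)$. Hence $\omega_F(x)=2f(x)/x$ is nondecreasing.
\end{proof}

\section{Additional Results for Gaussian Pairs}\label{apx:gauss}

\begin{theorem}\label{thm:gauss}
Let $P=\cN(\bmu_p,\bSig_p)$ and $Q=\cN(\bmu_q,\bSig_q)$ be distinct, possibly singular, Gaussians on $\R^N$. Put $\bmm=\bmu_p-\bmu_q$ and $\tau=\|\bSig_p+\bSig_q+\bmm\bmm^\top\|_{\mathrm{op}}^{1/2}$. For any choice of eigenbases, MVG-CRPS satisfies
\[
\cL(Q,P)-\cL(P,P)\ \ge\ \frac{2\|\bmm\|^2+\|\bSig_p^{1/2}-\bSig_q^{1/2}\|_F^2}{2\sqrt{2\pi}\,\tau}\ \ge\ \frac{\mathcal W_2(P,Q)^2}{2\sqrt{2\pi}\,\tau},
\]
where $\mathcal W_2$ is the quadratic Wasserstein distance. In no dimension can either coefficient in the middle expression be increased.
\end{theorem}

\begin{proof}
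We first show that, for $m\in\R$ and $r\ge0$,
\begin{equation}\label{eq:fold}
\E|m+rg|\ge\sqrt{2(m^2+r^2)/\pi}.
\end{equation}
This is clear for $r=0$, so by scaling let $r=1$. The function $\zeta(t)=\E|\sqrt t+g|$ has derivative $s(\sqrt t)/(2\sqrt t)$. This is nonincreasing, because $s$ is concave on $[0,\infty)$ and $s(0)=0$. So $\zeta$ is concave. With an independent copy $g'$ of $g$, Jensen's inequality gives $\zeta(m^2)\ge\E\zeta(m^2g'^2)=\E|mg'+g|$, which is Eq.~\eqref{eq:fold}.

Work in the chosen eigenbasis of $\bSig_q$. Put $A=\bSig_p^{1/2}$ and $B=\bSig_q^{1/2}$, so that $B$ is diagonal. Let $r_i^2=\|A\be_i\|^2+\|B\be_i\|^2$ and $t_i=\sqrt{2(m_i^2+r_i^2)}$. By Eqs.~\eqref{eq:crps} and \eqref{eq:fold},
\[
\cL(Q,P)-\cL(P,P)=\sum_i\E|m_i+r_ig|-\frac{\tr(A+B)}{\sqrt\pi}\ge\frac1{\sqrt\pi}\sum_i(t_i-n_i),
\]
where $n_i=\|(A+B)\be_i\|\ge(A+B)_{ii}$. The parallelogram law gives
\[
t_i^2-n_i^2=2m_i^2+\|(A-B)\be_i\|^2 .
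\]
Thus $n_i\le t_i\le\sqrt2\,\tau$, and so $t_i-n_i\ge(t_i^2-n_i^2)/(2\sqrt2\,\tau)$. Summing over $i$ proves the first inequality. The second follows from the coupling $(\bmu_p+A\bg,\ \bmu_q+B\bg)$, whose mean squared distance is $\|\bmm\|^2+\|A-B\|_F^2$.

For optimality, let $Q=\cN(\mathbf0,I)$ with the coordinate frame, and let $\varepsilon\to0$. If $P$ shifts the first coordinate by $\varepsilon$, both sides of the first inequality are asymptotic to $\varepsilon^2/(2\sqrt\pi)$. If $P$ multiplies the first coordinate by $1+\varepsilon$, both are asymptotic to $\varepsilon^2/(4\sqrt\pi)$.
\end{proof}

\end{document}
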